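# Classification with Confidence by Pointwise Comparison

Claude

*Autonomous unpublished manuscript*

## Summary

Lei (2014) showed that two thresholds on the conditional class probability give the least ambiguous binary classifier with prescribed coverage of each class. We prove this theorem by comparing three numbers at each point and integrating once. The proof uses neither the Neyman–Pearson lemma nor a separate optimization for each class, and it requires no densities. We also give a short proof of the accompanying rate of convergence for the plug-in classifier, in which two counts per class replace the uniform empirical process bound and the analysis of the estimated thresholds.

*Some key words*: Ambiguity; Lagrange multiplier; Level set; Reject option; Set-valued classifier.

## 1. Introduction

Let $(X,Y)$ be a random element of $\mathcal X\times\{0,1\}$ with $\pi_j=\mathrm{pr}(Y=j)>0$ $(j=0,1)$. Write $P$ for the law of $X$, $P_j$ for its law given $Y=j$, and $\eta(x)=\mathrm{pr}(Y=1\mid X=x)\in[0,1]$. A set-valued classifier is a pair $S=(S_0,S_1)$ of measurable sets, and it reports label $j$ at the points of $S_j$. For noncoverage levels $\alpha_0,\alpha_1\in(0,1)$, Lei (2014) studied the problem

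$$
\begin{aligned}
&\text{minimize } P(S_0\cap S_1)\\
&\text{subject to } S_0\cup S_1=\mathcal X,\quad P_j(S_j)\ge 1-\alpha_j\quad(j=0,1).
\end{aligned}\tag{1}
$$

The objective is called the ambiguity. The main theorem of that paper, Theorem 1 below, solves (1) with level sets of $\eta$. Its statistical counterpart, Theorem 2, gives the rate at which these sets can be estimated. In this note we prove both at full strength.

The original proof of Theorem 1 intersects the optimal regions with those of a competitor and balances the probabilities of the pieces, under each $P_j$ in turn. The simplest proof we know of is due to Sadinle et al. (2019); see also Vovk et al. (2014). They write the expected number of reported labels as a sum over classes and reduce each summand to a probability of assigning a wrong label. They then minimize each such probability by the Neyman–Pearson lemma, and finally restore the constraint $S_0\cup S_1=\mathcal X$. These steps are Remark 4, Lemma 5, Theorem 6 and Section 3.1 of their arXiv version. Even when trimmed for two classes, this route needs a proof of the Neyman–Pearson lemma, two applications of it, and a step that combines them. The whole of our proof is one pointwise inequality and its integral, which is what the usual proof of that lemma alone requires.

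The ideas we use are classical. Choosing the cheapest of three decisions at each point is Chow's (1970) argument for classification with rejection; see also Herbei & Wegkamp (2006). That a minimizer of a penalized objective solves a constrained problem is the multiplier principle of Everett (1963), and Chzhen et al. (2021) apply Lagrangian arguments to other set-valued problems. Our observation is that the multipliers for (1) can be read off from the thresholds, so that no duality theory or preliminary lemma is needed.

Problem (1) also has an older history, as discrimination with reserved judgment. It was posed by Gessaman (1966), and Anderson (1969) treated a related problem with multipliers. We have not examined the proofs in those two works, and we claim no priority for the multiplier technique. More recently, Kalan et al. (2026) have studied the problem over restricted classes of sets.

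## 2. The optimal classifier

### 2·1. *Class-specific coverage*

We abbreviate $\{x:\eta(x)\le t\}$ to $\{\eta\le t\}$, and write $A^c$ and $\mathbb I_A$ for the complement and the indicator of a set $A$.

**Theorem 1** (Lei, 2014, Theorem 1). *Let $\alpha_0,\alpha_1\in(0,1)$, and let $t_0,t_1$ satisfy*

$$
P_0(\eta\le t_0)=1-\alpha_0,\qquad P_1(\eta\ge t_1)=1-\alpha_1. \tag{2}
$$

*Then problem* (1) *is solved by $C_0=\{\eta\le t_0\}$ and $C_1=\{\eta\ge t_1\}\cup C_0^c$.*

Thresholds satisfying (2) exist when $\eta(X)$ has a continuous distribution, as Lei (2014) assumes. We need only (2).

The proof, in Appendix A·1, puts a price on each of the three possible outputs at a point.

| Output | $\{0\}$ | $\{0,1\}$ | $\{1\}$ |
|---|---|---|---|
| Price | $\eta/t_1$ | $1$ | $(1-\eta)/(1-t_0)$ |

When $t_1\le t_0$, the classifier $(C_0,C_1)$ always takes the cheapest output. The average price paid by any classifier is its ambiguity plus a charge for its errors, and $(C_0,C_1)$ incurs the largest charge that the constraints permit. Its ambiguity is therefore the smallest.

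*Remark* 1. Lei's proof shows more than the theorem states: the ambiguity is minimized under each $P_j$ separately. This also follows from Theorem 1. Changing $\pi_1$ to any $p\in(0,1)$, with $P_0$ and $P_1$ fixed, transforms $\eta$ by a strictly increasing map, so it alters neither $(C_0,C_1)$ nor the constraints. Thus $(C_0,C_1)$ minimizes the ambiguity under $(1-p)P_0+pP_1$, and we may let $p$ tend to $0$ or $1$.

*Remark* 2. The Neyman–Pearson lemma for continuous $\eta(X)$ is now a consequence. If $P_1(S_1)\ge1-\alpha_1$, then Remark 1 applied to the competitor $(\mathcal X,S_1)$ gives
$$P_0(S_1)\ge P_0(t_1\le\eta\le t_0)\ge P_0(\eta\ge t_1)-\alpha_0,$$
and $\alpha_0$ can be arbitrarily small.

*Remark* 3. Suppose that $t_1<t_0$ and that exact coverage is obtained by splitting atoms of $\eta(X)$ at the thresholds, as in Remark 2 of Lei (2014). The same proof applies. The prices are still defined, because $P_1(\eta=0)=P_0(\eta=1)=0$ forces $t_1>0$ and $t_0<1$, and at a threshold the two outputs in question have equal prices. Randomized classifiers are covered by appending an independent uniform variable to $X$.

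### 2·2. *The minimum ambiguity*

Let $\nu(\alpha_0,\alpha_1)$ denote the minimum in (1). The same comparison gives a formula for it.

**Corollary 1.** *If $\eta(X)$ has a continuous distribution, then*

$$
\nu(\alpha_0,\alpha_1)=\max_{\lambda_0,\lambda_1\ge0}\left[\int\min\{\lambda_1\eta,\,1,\,\lambda_0(1-\eta)\}\,dP-\lambda_0\pi_0\alpha_0-\lambda_1\pi_1\alpha_1\right].
$$

*In particular, $\nu$ is convex on $(0,1)^2$.*

Restricting $\nu$ to the line $\pi_0\alpha_0+\pi_1\alpha_1=\alpha$ gives Lemma 2 of Lei (2014). That lemma underlies the treatment of overall coverage there, and was proved by computing a second derivative.

## 3. Estimation

In this section $\eta(X)$ has a continuous distribution. Let $(X_i,Y_i)$ $(i=1,\dots,n)$ be independent copies of $(X,Y)$, of which $n_j$ have label $j$, and put $k_j=\lfloor n_j\alpha_j\rfloor$. Let $\hat\eta$ be an estimate of $\eta$, possibly computed from the same sample. The plug-in regions are

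$$
\hat C_0=\{\hat\eta\le\hat t_0\},\qquad \hat C_1=\{\hat\eta\ge\hat t_1\},
$$

where $\hat t_0$ is the $k_0$th largest score $\hat\eta(X_i)$ in class 0 and $\hat t_1$ is the $k_1$th smallest in class 1. We set $\hat C_j=\mathcal X$ if $k_j=0$.

The targets are the level sets $L_0=\{\eta\le t_0\}$ and $L_1=\{\eta\ge t_1\}$. They equal $C_0$ and $C_1$ when $t_1<t_0$, the case to which Lei (2014, Remark 1) restricts attention. With $G_j(s)=P_j(\eta\le s)$, the margin condition of that paper is that, for some positive constants $b_1,b_2,\epsilon_0,\gamma$,

$$
b_1|\epsilon|^\gamma\le|G_j(t_j+\epsilon)-G_j(t_j)|\le b_2|\epsilon|^\gamma\qquad(|\epsilon|\le\epsilon_0;\ j=0,1). \tag{3}
$$

**Theorem 2** (Lei, 2014, Theorem 2). *Suppose that* (3) *holds and that $\mathrm{pr}(\|\hat\eta-\eta\|_\infty\ge\delta_n)\le\rho_n$. For every $r>0$ there is a constant $c$, not depending on $n$, for which the bounds*

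$$
P_j(\hat C_j\triangle L_j)\le c\left\{\delta_n^\gamma+\left(\frac{\log n}{n}\right)^{1/2}\right\}\qquad(j=0,1)
$$

*hold together with probability at least $1-\rho_n-n^{-r}$.*

The original proof controls the class sizes $n_j$, applies the Dvoretzky–Kiefer–Wolfowitz inequality within each class, and proves a separate lemma on $|\hat t_j-t_j|$. The proof in Appendix A·2 needs none of these steps. Membership in $\hat C_j$ depends only on a rank, and two counts settle the rank comparison for every point outside a thin band around the threshold. Describing a region by ranks is standard in conformal prediction (Vovk et al., 2005), and using two counts is the classical way to bound a sample quantile (Serfling, 1980, §2.3.2). We centre the counts at the random value $\alpha_jn_j$, which removes the need to control $n_j$.

## 4. Discussion

The proof of Theorem 1 uses no property of the distribution beyond (2) and the definition of $\eta$. It is short because, with two classes, each threshold determines one multiplier. With more classes and the objective $\mathrm{pr}(\text{at least two labels are reported})$, the outputs can still be priced, and every choice of nonnegative multipliers gives a lower bound as in Corollary 1. The region for one class then depends on several multipliers, however, and the argument here does not identify them.

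## Technical details

### A·1. *Proofs for Section* 2

*Proof* (Theorem 1). The pair $C=(C_0,C_1)$ is feasible by (2). If $t_1>t_0$, then $C_0\cap C_1$ is empty and $C$ is optimal. Otherwise $C_1=\{\eta\ge t_1\}$, and $0<t_1\le t_0<1$ because $\alpha_0,\alpha_1>0$. For a feasible pair $S$, put

$$
f_S=\frac{\eta}{t_1}\,\mathbb I_{S_1^c}+\mathbb I_{S_0\cap S_1}+\frac{1-\eta}{1-t_0}\,\mathbb I_{S_0^c}.
$$

The three sets partition $\mathcal X$, so at each point $f_S$ equals one of the three coefficients. The first coefficient is below $1$ exactly on $C_1^c$, and the third is below $1$ exactly on the disjoint set $C_0^c$. Hence $f_C$ is everywhere the smallest coefficient, and $f_C\le f_S$.

By the definition of $\eta$,

$$
\int f_S\,dP=P(S_0\cap S_1)+\frac{\pi_1}{t_1}P_1(S_1^c)+\frac{\pi_0}{1-t_0}P_0(S_0^c).
$$

Since $P_j(S_j^c)\le\alpha_j=P_j(C_j^c)$ for $j=0,1$, integrating $f_C\le f_S$ gives $P(C_0\cap C_1)\le P(S_0\cap S_1)$. $\square$

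*Proof* (Corollary 1). In $f_S$, replace $1/(1-t_0)$ and $1/t_1$ by arbitrary $\lambda_0,\lambda_1\ge0$. For feasible $S$,

$$
\int\min\{\lambda_1\eta,1,\lambda_0(1-\eta)\}\,dP\le\int f_S\,dP\le P(S_0\cap S_1)+\lambda_0\pi_0\alpha_0+\lambda_1\pi_1\alpha_1.
$$

For $S=C$ both inequalities become equalities on taking $(\lambda_0,\lambda_1)=(1/(1-t_0),1/t_1)$ if $t_1\le t_0$, and $(\lambda_0,\lambda_1)=(0,0)$ otherwise. This proves the formula, and a maximum of affine functions is convex. $\square$

### A·2. *Proof for Section* 3

The only external result we use is Hoeffding's (1963) inequality. If $W$ is a sum of $n$ independent variables, each taking values in an interval of length one, then for $u>0$ each of $\mathrm{pr}(W-EW\ge u)$ and $\mathrm{pr}(W-EW\le-u)$ is at most $\exp(-2u^2/n)$.

*Proof* (Theorem 2). The claim is vacuous for $n=1$, so let $n\ge2$. Consider $j=1$, and set

$$
u=\{(r+2)\,n\log n/2\}^{1/2}>1,\qquad \epsilon=\left(\frac{2u}{n\pi_1b_1}\right)^{1/\gamma},\qquad w=\epsilon+2\delta_n.
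$$

We have $w^\gamma\le3^\gamma(\delta_n^\gamma+\epsilon^\gamma)$, and $\epsilon^\gamma$ is a constant multiple of $(\log n/n)^{1/2}$. It therefore suffices to bound $P_1(\hat C_1\triangle L_1)$ by $\max(2b_2,\epsilon_0^{-\gamma})\,w^\gamma$. This bound exceeds $1$ if $w>\epsilon_0$, so assume that $w\le\epsilon_0$.

Let $N(s)=\#\{i:Y_i=1,\ \eta(X_i)\le s\}$. Then

$$
N(s)-\alpha_1n_1=\sum_{i=1}^nY_i\left[\mathbb I_{\{\eta\le s\}}(X_i)-\alpha_1\right]
$$

is a sum of independent terms in $[-\alpha_1,1-\alpha_1]$. Its mean is $n\pi_1\{G_1(s)-G_1(t_1)\}$, which by (3) is at most $-2u$ at $s=t_1-\epsilon$ and at least $2u$ at $s=t_1+\epsilon$. As $|k_1-\alpha_1n_1|<1<u$, Hoeffding's inequality shows that

$$
N(t_1-\epsilon)<k_1\le N(t_1+\epsilon) \tag{A1}
$$

outside an event of probability at most $2n^{-r-2}$.

A point $x$ lies in $\hat C_1$ if and only if its rank $R(x)=\#\{i:Y_i=1,\ \hat\eta(X_i)\le\hat\eta(x)\}$ is at least $k_1$. When $\|\hat\eta-\eta\|_\infty<\delta_n$, every $x$ satisfies

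$$
N\{\eta(x)-2\delta_n\}\le R(x)\le N\{\eta(x)+2\delta_n\}. \tag{A2}
$$

By (A1) and (A2), $\hat C_1$ contains every $x$ with $\eta(x)\ge t_1+w$ and no $x$ with $\eta(x)\le t_1-w$. The same is true of $L_1$, so (3) gives

$$
P_1(\hat C_1\triangle L_1)\le G_1(t_1+w)-G_1(t_1-w)\le2b_2w^\gamma.
$$

The case $j=0$ follows on replacing $Y,\eta,\hat\eta$ by $1-Y,1-\eta,1-\hat\eta$. The event $\|\hat\eta-\eta\|_\infty<\delta_n$ is common to both classes, so the total probability of failure is at most $\rho_n+4n^{-r-2}\le\rho_n+n^{-r}$. $\square$
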